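\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\Y}{\mathcal Y}

\begin{document}

\title{\textbf{Robust tests with optimal power for non-homogeneous observations under arbitrary contamination}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests for independent, non-identically distributed observations when any $k$ of the $n$ responses may be replaced after the sample has been seen. Basu, Ghosh, Martin and Pardo found the level and power of their Wald-type tests under contamination of order $n^{-1/2}$ at prescribed points. We extend their theorem to every replacement of $k=o(n)$ responses. For $k/\sqrt n\to\infty$ we then determine, up to $o(1)$, the largest worst-case power of any non-randomized test of a simple or composite hypothesis, and we construct a test that attains it. The regularity conditions allow several restrictions, nuisance parameters and a fixed fraction of outliers. In normal and Poisson regression with $\sqrt n\ll k\ll n$, there are alternatives at which this test has worst-case power tending to one, while that of every valid Wald-type test tends to zero.
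\end{abstract}

\section{Introduction}

Let $Y_1,\dots,Y_n$ be independent, and let $Y_i$ have density $f_{i,\theta}$ with respect to a measure $\mu$ on $\Y$, where $\theta\in\Theta\subset\mathbb R^p$. Regression with a fixed design is the leading example. For $\tau>0$, the minimum density power divergence estimator (MDPDE) $\hat\theta$ of \citet{GB13} minimizes
\begin{equation}\label{dpd}
\frac1n\sum_{i=1}^n\Big\{\int f_{i,\theta}^{1+\tau}d\mu-\Big(1+\frac1\tau\Big)f_{i,\theta}^\tau(Y_i)\Big\}.
\end{equation}
For the null hypothesis $\Theta_0=\{\theta:h(\theta)=0\}$, with $r$ restrictions and $p\times r$ derivative matrix $H$, \citet{BGMP} introduced the Wald-type statistic
\[
W_n=n\,h(\hat\theta)^\top\big(H(\hat\theta)^\top\Sigma(\hat\theta)H(\hat\theta)\big)^{-1}h(\hat\theta),
\]
where $\Sigma$ is the asymptotic covariance matrix of the MDPDE. Their Theorems 9 and 11 give a non-central chi-square limit under contiguous alternatives when each $Y_i$ is moved to a prescribed point with probability $\epsilon/\sqrt n$. The null distribution and the level and power influence functions follow from this limit. It does not cover outliers that are more numerous or that depend on the data, and it does not say how much power a robust test can have.

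We treat these questions in the replacement model of \citet{DH83}, where any $k$ responses may be altered. Our main result, Theorem \ref{main}, shows that for $k/\sqrt n\to\infty$ the largest worst-case power among all non-randomized tests of worst-case level $\alpha$ is
\[
\Phi(-q_n)+o(1).
\]
Here $\Phi$ is the standard normal distribution function and $q_n$ is an explicit quantile, computed under the uncontaminated model. A test that counts the observations favouring one parameter over another attains this power. For smooth models, Theorem \ref{closed} gives conditions under which the optimum converges to $\Phi(\delta-c_\alpha)$. The number $\delta$ is the standardized excess over $2k$ of the total variation distance between the hypotheses, and $c_\alpha$ is a quantile of the supremum of a Gaussian process.

Related divergence-based tests for non-homogeneous data were studied by \citet{GB18} and \citet{CJP}, and breakdown properties by \citet{Jana} and \citet{KA}. Exactly or asymptotically optimal robust tests are known for two simple hypotheses \citep{H65,HS73}, and for a scalar parameter of interest in $n^{-1/2}$-neighbourhoods \citep{R78,W81}. For several restrictions, the results known to us either optimize within a class of quadratic statistics \citep{HR94,R94}, or determine rates rather than the power \citep{CGR,Baraud,Canonne}. \citet{VPJ} study the sample complexity of robust binary testing, including under replacement. The closest exact result is the central limit theorem of \citet{Yu} for Strassen's transport problem. With Hamming cost, its dual is the problem of testing one i.i.d.\ law against another under replacement. Two-point results cannot give Theorem \ref{main}, because no pair of parameters is least favourable in general.

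The counts we use are those of \citet{Yat} and of the Scheff\'e tournament of \citet{DL01}. It is classical that total variation fixes the detection boundary to first order; see \citet{DL88}. Our contribution is the exact power in the window of width $\sqrt n$ around that boundary. The main step is a complete class theorem, which we obtain by refining the coupling argument of \citet{Marton}.

Section \ref{s2} gives the worst-case behaviour of the Wald-type tests, and Section \ref{s3} derives the optimal tests. Section \ref{s4} applies the results to generalized linear models (GLMs), Section \ref{s5} contains examples, and Section \ref{s6} concludes. The general conditions (C1)--(C4) and the smooth-model conditions (B1)--(B4) are listed in Appendix \ref{app}.

\section{Wald-type tests under arbitrary contamination}\label{s2}

Let $d_H(y,y')=\#\{i:y_i\ne y_i'\}$ and $\N_k(y)=\{y':d_H(y,y')\le k\}$. We write $P_\theta$ for the law of the clean sample $Y$. The level $\alpha\in(0,1)$ is fixed, and $k$ is an integer depending on $n$. A \emph{test} always means a non-randomized test, identified with its rejection region.

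\begin{definition}
The worst-case level and worst-case power of a test $R\subset\Y^n$ at $\theta$ are
\[
\alpha_k(R,\theta)=P_\theta\big(\N_k(Y)\cap R\neq\emptyset\big),\qquad
\pi_k(R,\theta)=P_\theta\big(\N_k(Y)\subset R\big),
\]
read as outer and inner probabilities, respectively, if necessary.
\end{definition}

In this section we assume (B1), (B2) and (B4). Thus $f_{i,\theta}(y)=f_\theta(x_i,y)$, and the design has a limiting distribution $\xi$. Put $\nu=\xi\otimes\mu$ and
\[
\psi_\theta=\frac1\tau\Big(\nabla f_\theta^\tau-\int f_\theta\nabla f_\theta^\tau\,d\mu\Big),\quad
\Psi=\int\psi_\theta\nabla f_\theta^\top d\nu,\quad
\Omega=\int\psi_\theta\psi_\theta^\top f_\theta\,d\nu,\quad \Sigma=\Psi^{-1}\Omega\Psi^{-1}.
\]
Fix $\theta_0\in\Theta_0$ in the interior of $\Theta$. A simple null hypothesis is the case $h(\theta)=\theta-\theta_0$. With all matrices evaluated at $\theta_0$, define
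\[
\Gamma=(H^\top\Sigma H)^{-1/2}H^\top,\qquad \varphi=\Gamma\Psi^{-1}\psi_{\theta_0},\qquad
\|u\|=\frac12\int|u^\top\nabla f_{\theta_0}|\,d\nu .
\]
The Euclidean norm is written $|\cdot|$. Let $K\subset\mathbb R^r$ be the closed convex hull of all differences $\varphi(x,y)-\varphi(x,y')$. It is compact and symmetric.

\begin{theorem}\label{wald}
Let $k\to\infty$, $k=o(n)$ and $\kappa_n=k/\sqrt n$. Let $\theta_n=\theta_0+d_n/\sqrt n$ with $d_n=O(1+\kappa_n)$. Under $P_{\theta_n}$ there are vectors $G_n=G_n(Y)$, converging in law to $N(0,I_r)$, with the following properties.
\begin{enumerate}
\item Uniformly in $y\in\N_k(Y)$,
\[
\sqrt{W_n(y)}=\Big|G_n+\Gamma d_n+\frac1{\sqrt n}\sum_i\{\varphi(x_i,y_i)-\varphi(x_i,Y_i)\}\Big|+o_P(1+\kappa_n).
\]
\item Up to $o_P(1+\kappa_n)$, the supremum and infimum of $\sqrt{W_n}$ over $\N_k(Y)$ equal the maximum and minimum of $|G_n+\Gamma d_n+\kappa_nb|$ over $b\in K$.
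\end{enumerate}
\end{theorem}

\begin{proof}
All remainders are uniform in $y\in\N_k(Y)$. The summands in (\ref{dpd}) and their first three derivatives are bounded, so replacement changes their averages by $O(k/n)$. Hence (\ref{dpd}) converges in probability, uniformly in $\theta$, to a constant plus the $\xi$-average of the density power divergence between $f_{\theta_0}$ and $f_\theta$. This limit is continuous and has the unique minimizer $\theta_0$, so $\hat\theta=\theta_0+o_P(1)$.

Differentiating $\int\psi_\theta f_\theta\,d\mu=0$ shows that the limiting mean derivative of $\psi_\theta$ at $\theta_0$ is $-\Psi$. The equation $\sum_i\psi_{\hat\theta}(x_i,y_i)=0$ therefore gives
\[
n(\Psi+o_P(1))(\hat\theta-\theta_n)=\sum_i\psi_{\theta_n}(x_i,Y_i)+\sum_i\{\psi_{\theta_0}(x_i,y_i)-\psi_{\theta_0}(x_i,Y_i)\}+o(k).
\]
Take $G_n=n^{-1/2}\Gamma\Psi^{-1}\sum_i\psi_{\theta_n}(x_i,Y_i)$. Part 1 follows from Lindeberg's theorem, a Taylor expansion of $h$, and the continuity of $H$ and $\Sigma$.

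The vectors $k^{-1}\sum_i\{\varphi(x_i,y_i)-\varphi(x_i,Y_i)\}$ lie in $K$. Conversely, fix a design point $x$ and responses $t,t'$. With probability tending to one, any given neighbourhood of $(x,t')$ contains a positive fraction of the points $(x_i,Y_i)$, and so more than $k$ of them. Replacing such a response by $t$ contributes nearly $\varphi(x,t)-\varphi(x,t')$. Using disjoint groups of indices, we can approximate any finite convex combination of these differences. Since $K$ is compact, the set of attainable vectors converges to $K$ in Hausdorff distance, in probability. This proves Part 2.
\end{proof}

Suppose that each $Y_i$ is moved to $t_i$ with probability $\epsilon/\sqrt n$. The normalized sum in Part 1 is then $\epsilon n^{-1}\sum_i\varphi(x_i,t_i)+o_P(1)$, and we recover Theorems 9 and 11 of \citet{BGMP} under the present conditions.

We shall also use the fact that
\begin{equation}\label{inK}
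\Gamma u\in K\qquad\text{whenever }\|u\|=1 .
\end{equation}
To see this, put $a=u^\top\nabla f_{\theta_0}$ and $m(x)=\int a_+d\mu=\int a_-d\mu$. Then $\Gamma u=\int\varphi a\,d\nu$ is the mean of $\varphi(x,y)-\varphi(x,y')$ under the probability density $a_+(x,y)a_-(x,y')/m(x)$ with respect to $\xi\otimes\mu\otimes\mu$.

In particular $K$ contains a ball around zero. So, for $k=o(n)$, the test $\{W_n>\chi^2_{r,\alpha}\}$ has worst-case level tending to $\alpha$ if and only if $k=o(\sqrt n)$. If $\kappa_n$ tends to a small $\kappa>0$, the excess level is at least of order $\kappa$, although the level influence function is zero. If $\kappa_n\to\infty$, the worst-case level tends to one.

\section{Optimal robust tests for non-homogeneous observations}\label{s3}

From now on $k/\sqrt n\to\infty$. We test $\Theta_0$ against a non-empty set $\Theta_1$, which may depend on $n$. The quantity of interest is the maximin power
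\[
\Pi_n=\sup\Big\{\inf_{\theta\in\Theta_1}\pi_k(R,\theta)\;:\;R\subset\Y^n,\ \sup_{\theta'\in\Theta_0}\alpha_k(R,\theta')\le\alpha\Big\}.
\]
Sections \ref{s31} and \ref{s32} use no smoothness, and $\Theta_0$ may be any non-empty set there. For a pair $e=(\theta',\theta)$ define
\begin{gather*}
A_e=\{(i,y):f_{i,\theta}(y)>f_{i,\theta'}(y)\},\qquad N_e(y)=\#\{i:(i,y_i)\in A_e\},\qquad s_e^2=\mathrm{Var}_\theta N_e,\\
V_e=V(\theta',\theta)=\frac12\sum_i\int|f_{i,\theta}-f_{i,\theta'}|\,d\mu=E_\theta N_e-E_{\theta'}N_e,\\
M_e(t)=\sum_i\int(f_{i,\theta}+f_{i,\theta'})\,1\big\{|f_{i,\theta}-f_{i,\theta'}|<t(f_{i,\theta}+f_{i,\theta'})\big\}\,d\mu .
\end{gather*}
Thus $M_e(t)$ measures how often the two densities are nearly tied.

\subsection{A complete class of tests}\label{s31}

\begin{definition}
The count test with thresholds $(t_e)$ rejects at $y$ if, for every $\theta'\in\Theta_0$, there is a $\theta\in\Theta_1$ such that $N_e(y)>t_e$ for $e=(\theta',\theta)$.
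\end{definition}

Marton's inequality bounds the Hamming distance between two sets of fixed positive probability with an error of order $\sqrt n$. That is the scale on which the power is decided. The next lemma expresses the term of this order through $N_e$.

\begin{lemma}\label{transport}
Let $e=(\theta',\theta)$, and let $B_0,B_1$ be Borel sets with $P_{\theta'}(B_0)\ge\eta$ and $P_\theta(B_1)\ge\eta>0$. Put $L=\log(1/\eta)$. For $0<t\le1$,
\[
d_H(B_0,B_1)\le E_\theta(N_e\mid B_1)-E_{\theta'}(N_e\mid B_0)+\frac{4L}t+\sqrt{8LM_e(t)} .
\]
\end{lemma}

\begin{proof}
Write $f_i^0=f_{i,\theta'}$ and $f_i^1=f_{i,\theta}$. Generate $X^0\sim P_{\theta'}(\cdot\mid B_0)$ and $X^1\sim P_\theta(\cdot\mid B_1)$ one coordinate at a time. At step $i$, let $\tilde f_i^j$ be the conditional density of $X_i^j$ given $X_1^j,\dots,X_{i-1}^j$, and use the maximal coupling of $\tilde f_i^0$ and $\tilde f_i^1$. Then
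\begin{equation}\label{couple}
d_H(B_0,B_1)\le E\,d_H(X^0,X^1)=\sum_iE\int(\tilde f_i^1-\tilde f_i^0)_+\,d\mu .
\end{equation}
Define $w_i\ge0$ by $w_i^2=\sum_{j=0,1}\big((\tilde f_i^j)^{1/2}-(f_i^j)^{1/2}\big)^2$. Each conditioned law has relative entropy at most $L$ with respect to its product law. The chain rule, and the bound of the squared Hellinger distance by the relative entropy, give
\begin{equation}\label{hell}
\sum_iE\int w_i^2\,d\mu\le2L .
\end{equation}
Put $m_i=f_i^0+f_i^1$ and $\Delta_i=f_i^1-f_i^0$. We have $|\tilde f_i^1-\tilde f_i^0-\Delta_i|\le2\sqrt{m_i}\,w_i+w_i^2$. Considering the two signs of $\Delta_i$ separately, we get
\begin{align*}
(\tilde f_i^1-\tilde f_i^0)_+-(\tilde f_i^1-\tilde f_i^0)1\{\Delta_i>0\}
&\le\big(2\sqrt{m_i}\,w_i+w_i^2-|\Delta_i|\big)_+\\
&\le(1+1/t)w_i^2+2\sqrt{m_i}\,w_i\,1\{|\Delta_i|<tm_i\}.
\end{align*}
The last step uses $2\sqrt{m_i}\,w_i\le tm_i+w_i^2/t$. Now integrate, take expectations and sum over $i$. The subtracted term becomes $EN_e(X^1)-EN_e(X^0)$. By (\ref{hell}) and the Cauchy--Schwarz inequality, the right side is at most $4L/t+2\sqrt{2LM_e(t)}$. The result follows from (\ref{couple}).
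\end{proof}

We need some standard facts on a class of subsets of $\{1,\dots,n\}\times\Y$ of bounded Vapnik--Chervonenkis (VC) dimension. Under $P_\theta$, put
\[
\bar P_\theta(A)=\frac1n\sum_iE_\theta1_A(i,Y_i),\qquad Z(A)=\sum_i1_A(i,Y_i)-n\bar P_\theta(A).
\]
For any probability measure $Q$ and $0<\rho<1$, the class splits into at most $(2/\rho)^C$ cells within which $Q(A\triangle A')\le\rho$ \citep[Theorem 2.6.4]{VW}. Moreover,
\begin{equation}\label{ep}
E\sup_A|Z(A)|^4\le Cn^2,\qquad
E\sup_{\bar P_\theta(A\triangle A')\le\rho}|Z(A)-Z(A')|\le C\sqrt n\,(\rho+n^{-1/2})^{1/4},
\end{equation}
where $C$ depends only on the VC dimension. Both bounds follow from symmetrization and chaining, which need only independence \citep[Sections 2.2 and 2.3]{VW}. For the second, chaining gives $C\sqrt n\,E\hat\rho^{1/4}$, where $\hat\rho$ is the largest empirical frequency of the sets $A\triangle A'$ involved. The first bound, applied to these sets, gives $E\hat\rho\le\rho+Cn^{-1/2}$.

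\begin{theorem}\label{complete}
Assume (C1) and (C2), and fix $\gamma\in(0,1)$. For all large $n$ and every test $R$, there are numbers $b_e\in[-\infty,\infty)$, indexed by $e=(\theta',\theta)\in\Theta_0\times\Theta_1$, such that
\begin{align}
P_{\theta'}(N_e>b_e\text{ for some }\theta\in\Theta_1)&\le\alpha_k(R,\theta')+\gamma&&(\theta'\in\Theta_0),\label{cc0}\\
P_\theta(N_e>b_e+2k-\gamma\sqrt n\text{ for all }\theta'\in\Theta_0)&\ge\pi_k(R,\theta)-\gamma&&(\theta\in\Theta_1).\label{cc1}
\end{align}
Consequently, with $k'=k-\gamma\sqrt n/2$, the count test $R'$ with thresholds $b_e+k'$ satisfies $\alpha_{k'}(R',\cdot)\le\alpha_k(R,\cdot)+\gamma$ on $\Theta_0$ and $\pi_{k'}(R',\cdot)\ge\pi_k(R,\cdot)-\gamma$ on $\Theta_1$.
\end{theorem}

\begin{proof}
Let $B_0=\{y:\N_k(y)\cap R=\emptyset\}$ and $B_1=\{y:\N_k(y)\subset R\}$. If necessary, replace them by Borel kernels with respect to $\mu^{\otimes n}$; this preserves all inner probabilities. Two samples at distance at most $2k$ have a common $k$-neighbour, so $d_H(B_0,B_1)>2k$.

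By (\ref{ep}) there is a fixed $m$ with the following property for large $n$. Under each $P_\theta$, the sets $A_e$ split into at most $m$ cells such that, with probability at least $1-\gamma/2$, the oscillation of $Z$ on every cell is at most $\gamma\sqrt n/6$. Put $\eta=\gamma/(2m)$ and define the integers
\[
j_e^0=\max\{j:P_{\theta'}(B_0\cap\{N_e\ge j\})\ge\eta\},\qquad
j_e^1=\min\{j:P_\theta(B_1\cap\{N_e\le j\})\ge\eta\},
\]
with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. When both are finite, apply Lemma \ref{transport} to $B_0\cap\{N_e\ge j_e^0\}$ and $B_1\cap\{N_e\le j_e^1\}$, with $t=24L/(\gamma\sqrt n)$. By (C2), for all large $n$, uniformly in $e$ and $R$,
\begin{equation}\label{sep}
j_e^1-j_e^0>2k-\gamma\sqrt n/3 .
\end{equation}
Set $b_e=j_e^0+\gamma\sqrt n/3$.

Fix $\theta'$. If $P_{\theta'}(B_0)<\eta$, then (\ref{cc0}) is trivial. Otherwise, group the pairs $(\theta',\theta)$ by the cells for $P_{\theta'}$. In each group choose a pair $e^*$ that minimizes $j_e^0-E_{\theta'}N_e$ to within $\gamma\sqrt n/6$. If the oscillation bound holds and $N_e>b_e$ for some $e$ in the group, then
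\[
N_{e^*}-E_{\theta'}N_{e^*}>j_e^0-E_{\theta'}N_e+\gamma\sqrt n/6\ge j_{e^*}^0-E_{\theta'}N_{e^*}.
\]
But $P_{\theta'}(B_0\cap\{N_{e^*}>j_{e^*}^0\})<\eta$. Hence the part of $B_0$ on which some $N_e$ exceeds $b_e$ has probability at most $\gamma/2+m\eta=\gamma$. This proves (\ref{cc0}).

Now fix $\theta$ and apply the same argument to $-N_e$ under $P_\theta$. Outside a set of probability $\gamma$, every point of $B_1$ satisfies $N_e\ge j_e^1-\gamma\sqrt n/3$ for all $\theta'$. Together with (\ref{sep}), this proves (\ref{cc1}). The last assertion holds because $k'$ replacements change each count by at most $k'$.
\end{proof}

\subsection{Optimal power for simple and composite null hypotheses}\label{s32}

For $\theta'\in\Theta_0$, let $q_n(\theta',\alpha)$ be the lower $(1-\alpha)$-quantile under $P_{\theta'}$ of
\[
T_{\theta'}=\sup_{\theta\in\Theta_1}\frac{N_e(Y)-E_\theta N_e+2k}{s_e},\qquad e=(\theta',\theta),
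\]
and let $q_n(\alpha)=\sup_{\theta'\in\Theta_0}q_n(\theta',\alpha)$. Put $\ell=k^{1/2}n^{1/4}$, so that $\sqrt n\ll\ell\ll k$. Call a pair $e\in\Theta_0\times\Theta_1$ \emph{near} if $V_e\le2k+\ell$, and \emph{far} otherwise.

\begin{definition}
Let $\bar q=q_n(\alpha-\sqrt n/\ell)$, which is defined for large $n$. The test $R_n^*$ is the count test with thresholds
\[
t_e=E_\theta N_e-k+\bar q\,s_e\quad(e\text{ near}),\qquad t_e=E_{\theta'}N_e+k+\ell/2\quad(e\text{ far}).
\]
\end{definition}

\begin{theorem}\label{main}
Assume (C1)--(C4) and $k/\sqrt n\to\infty$. Then
\[
\Pi_n=\Phi(-q_n(\alpha))+o(1).
\]
For all large $n$ the test $R_n^*$ has $\alpha_k(R_n^*,\theta')\le\alpha$ at every $\theta'\in\Theta_0$, and $\inf_{\Theta_1}\pi_k(R_n^*,\cdot)=\Pi_n-o(1)$.
\end{theorem}

\begin{proof}
\emph{Continuity of the quantile.} We first show that, for small $\gamma>0$,
\begin{equation}\label{gap}
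\limsup_n\{q_n(\alpha-\gamma)-q_n(\alpha+\gamma)\}\le C\gamma^{1/4}.
\end{equation}
Fix $\theta'$ and write $T=T_{\theta'}$. Let $q_-=q_n(\theta',\alpha+\gamma)$ and $q_+=q_n(\theta',\alpha-\gamma)$, and suppose $q_-<q_+$. The event $D=\{T\le q_-\}$ has probability within $\gamma$ of $1-\alpha$, and $P(q_-<T<q_+)\le2\gamma$.

Obtain $Y'$ from $Y$ by redrawing each coordinate independently with probability $\omega=6\gamma/\{\alpha(1-\alpha)\}$. This operation multiplies a term of order $j$ in the Hoeffding decomposition by $(1-\omega)^j$. Hence
\[
P(Y\in D,\,Y'\notin D)\ge\omega P(D)(1-P(D))\ge3\gamma ,
\]
and so $P(T(Y')-T(Y)\ge q_+-q_-)\ge\gamma$. On the other hand, condition on the set of redrawn coordinates and use (\ref{ep}) and (C3). This gives $E|T(Y')-T(Y)|^4\le C(\omega^2+1/n)$. Therefore $(q_+-q_-)^4\le C(\gamma+1/(n\gamma))$ uniformly in $\theta'$, which proves (\ref{gap}).

\emph{Upper bound.} Let $R$ have worst-case level at most $\alpha$ on $\Theta_0$. Take $b_e$ from Theorem \ref{complete}, and put $a_e=(b_e-E_\theta N_e+2k)/s_e$. By (\ref{cc0}), we have $T_{\theta'}\le\sup_ea_e$ with $P_{\theta'}$-probability at least $1-\alpha-\gamma$, for each $\theta'$. Thus $\sup_ea_e\ge q_n(\alpha+\gamma)$. By (\ref{cc1}), (C3) and the Berry--Esseen theorem, every pair satisfies
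\[
\pi_k(R,\theta)\le\Phi(-a_e)+C\gamma+Cn^{-1/2}.
\]
Hence $\Pi_n\le\Phi(-q_n(\alpha+\gamma))+C\gamma+o(1)$. Using (\ref{gap}) and letting $\gamma\to0$, we get $\Pi_n\le\Phi(-q_n(\alpha))+o(1)$.

\emph{Level of $R_n^*$.} Under $P_{\theta'}$, suppose that $T_{\theta'}\le\bar q$ and $\sup_e|Z(A_e)|\le\ell/2$. Then $N_e(y)\le N_e(Y)+k\le t_e$ for all $y\in\N_k(Y)$ and all $e=(\theta',\theta)$, so no such $y$ is rejected. By (\ref{ep}), the supposition fails with probability at most $\alpha-\sqrt n/\ell+C(\sqrt n/\ell)^4$. This is at most $\alpha$ for large $n$.

\emph{Power of $R_n^*$.} Under $P_\theta$, every $y\in\N_k(Y)$ is rejected if $N_e(Y)-k>t_e$ for all $\theta'$. For far pairs this holds when $\sup_e|Z(A_e)|\le\ell/2$, an event of probability $1-o(1)$. For near pairs it reads $Z(A_e)/s_e>\bar q$. Two near pairs $e,e'$ with the same $\theta$ satisfy $|s_e-s_{e'}|^2\le n\bar P_\theta(A_e\triangle A_{e'})=o(n)$ by (C4). By (\ref{ep}), (C3) and (C4), the range of the ratios $Z(A_e)/s_e$ over these pairs is $o_P(1)$, uniformly in $\theta$. The Berry--Esseen theorem, applied to any one of them, gives $\pi_k(R_n^*,\theta)\ge\Phi(-\bar q)-o(1)$. Finally, $\bar q=q_n(\alpha)+o(1)$ by (\ref{gap}).
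\end{proof}

The theorem places no upper bound on $k/n$, and (C4) is automatic for a simple null hypothesis. The proof also shows that the worst-case power of $R_n^*$ tends to one at points of $\Theta_1$ that belong to no near pair.

\subsection{Smooth models and comparison with the Wald-type tests}\label{s33}

Throughout this subsection we assume (B1)--(B3) and (C1). Let $\xi_n$ be the empirical distribution of the design, and put
\[
\nu_n=\xi_n\otimes\mu,\qquad\rho_n(A,A')=\int_{A\triangle A'}F\,d\nu_n,\qquad V_0(\theta)=\min_{\theta'\in\Theta_0}V(\theta',\theta).
\]
Here $F$ is the envelope in (B2), and we regard the sets $A_e$ as sets of points $(x,y)$. Note that $\bar P_\theta(A\triangle A')\le\rho_n(A,A')$ for every $\theta$.

\begin{lemma}\label{limits}
Along a subsequence, let $e_n=(\theta_n',\theta_n)\to(\theta',\theta)$, with $\theta_n\ne\theta_n'$ and $(\theta_n-\theta_n')/|\theta_n-\theta_n'|\to u$. Put $g=(f_\theta-f_{\theta'})/|\theta-\theta'|$ if $\theta\neq\theta'$, and $g=u^\top\nabla f_\theta$ otherwise. Let $w(x)=\int_{g>0}f_\theta\,d\mu$. Then
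\begin{enumerate}
\item[(a)] $V_{e_n}/(n|\theta_n-\theta_n'|)\to\frac12\int|g|\,d\nu>0$;
\item[(b)] $\rho_n(A_{e_n},\{g>0\})\to0$;
\item[(c)] $s_{e_n}^2/n\to\int w(1-w)\,d\xi>0$;
\item[(d)] if $V_{e_n}/\sqrt n\to\infty$, then $M_{e_n}(a/\sqrt n)=o(n)$ for every $a>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $g_n=(f_{\theta_n}-f_{\theta_n'})/|\theta_n-\theta_n'|$ are bounded by $F$, and $r_n(y)=\sup_x|g_n-g|\to0$ for each $y$. This gives (a).

By (B3), $\xi\{x:g(x,y)=0\}=0$ for $\mu$-almost every $y$. The portmanteau theorem in $x$ and dominated convergence in $y$ show that
\begin{equation}\label{ties}
\int F\,1\{|g|\le a_n(y)\}\,d\nu_n\to0\qquad\text{whenever }a_n(y)\to0\text{ for each }y .
\end{equation}
Taking $a_n=r_n$ gives (b). Taking $a_n=r_n+2aF/(\sqrt n\,|\theta_n-\theta_n'|)$ and using (a) gives (d).

The function $w$ is continuous at each $x$ with $\mu\{y:g(x,y)=0\}=0$, hence $\xi$-almost everywhere. At such $x$ we have $0<w<1$, because $\int g\,d\mu=0$ and $f_\theta>0$. With (b) and the weak convergence of $\xi_n$, this gives (c).
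\end{proof}

By compactness and (a), $V(\theta',\theta)$ is of exact order $n|\theta-\theta'|$, uniformly on $\Theta^2$. Also $V/n$ converges uniformly to $v(\theta',\theta)=\frac12\int|f_\theta-f_{\theta'}|\,d\nu$.

For a given $\theta_0$, let $\|\cdot\|$ be the norm of Section \ref{s2} and put $A_u=\{u^\top\nabla f_{\theta_0}>0\}$. Then
\begin{equation}\label{same}
\|u\|=\|u'\|=1\le\|(u+u')/2\|\quad\Longrightarrow\quad\nu(A_u\triangle A_{u'})=0\ \text{ and }\ \rho_n(A_u,A_{u'})\to0 .
\end{equation}
Indeed, equality holds in the triangle inequality. So the product of $u^\top\nabla f_{\theta_0}$ and $u'^\top\nabla f_{\theta_0}$ is non-negative almost everywhere, and hence everywhere by continuity and full support. Thus $A_u\triangle A_{u'}$ lies in the union of the two zero sets, and (B3) and (\ref{ties}) apply.

Alternatives with $V_0<2k-\ell$ cannot be detected. For them, the coordinatewise maximal coupling gives null and alternative samples within distance $2k$ with probability tending to one, so the power is at most $\alpha+o(1)$. We therefore exclude them.

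\begin{theorem}\label{smooth}
Suppose that $V_0\ge2k-\ell$ on $\Theta_1$. Then (C2)--(C4), and hence the conclusions of Theorem \ref{main}, hold in each of the following cases:
\begin{enumerate}
\item[(i)] the null hypothesis is simple;
\item[(ii)] $k=o(n)$, and either $h$ is affine or $\Theta_1$ stays away from the boundary of $\Theta$;
\item[(iii)] $k/n\to\epsilon>0$, and every point at $v$-distance $2\epsilon$ from $\Theta_0$ has a unique $v$-nearest point in $\Theta_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Conditions (C2) and (C3) follow from Lemma \ref{limits} by taking subsequences. For (C4), take near pairs $(\theta_n',\theta_n)$ and $(\theta_n'',\theta_n)$, and pass to a convergent subsequence. Case (i) is trivial. In case (iii), $\theta_n'$ and $\theta_n''$ have the same limit, which differs from that of $\theta_n$, and Lemma \ref{limits}(b) applies.

In case (ii), all three sequences have a common limit $\theta_0$. We may assume that $n(\theta_n-\theta_n')/(2k)\to u$ and $n(\theta_n-\theta_n'')/(2k)\to u'$. Then $\|u\|=\|u'\|=1$. The midpoint of $\theta_n'$ and $\theta_n''$ lies within $o(k/n)$ of $\Theta_0$, by convexity or by the implicit function theorem. Since $V_0(\theta_n)\ge2k-\ell$, we get $\|(u+u')/2\|\ge1$. Now use (\ref{same}) and Lemma \ref{limits}(b).
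\end{proof}

We next compute the limit of $\Pi_n$ for local alternatives. Let $k=o(n)$, and let $\theta_0\in\Theta_0$ be interior to $\Theta$. For $\delta\in\mathbb R$, take
\begin{equation}\label{alt}
\Theta_1=\big\{\theta:\ |\theta-\theta_0|\le\sqrt{k/n},\ \ V_e\ge2k+\delta s_e\text{ for all }e=(\theta',\theta),\ \theta'\in\Theta_0\big\}.
\end{equation}
The tangent space of the null hypothesis and the set of unit directions normal to it are
\[
\T=\{t:H(\theta_0)^\top t=0\},\qquad U=\Big\{u:\|u\|=\min_{t\in\T}\|u+t\|=1\Big\}.
\]
Null points within $O(k/n)$ of $\theta_0$ lie within $O(k^2/n^2)$ of $\theta_0+\T$. Lemma \ref{limits}(a) therefore gives
\begin{equation}\label{ray}
V_0(\theta_0+su)\sim ns\qquad(u\in U,\ s\asymp k/n).
\end{equation}
Let $(\mathbb G_u)_{u\in U}$ be the centred Gaussian process with covariance $\int\mathrm{Cov}_{\theta_0}(1_{A_u},1_{A_{u'}}\mid x)\,d\xi$, and let $\varsigma_u^2>0$ be its variance. Let $c_\alpha$ be the $(1-\alpha)$-quantile of $\sup_U\mathbb G_u/\varsigma_u$, and write $z_\alpha=\Phi^{-1}(1-\alpha)$.

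\begin{theorem}\label{closed}
Let $\sqrt n\ll k\ll n$. For the alternatives (\ref{alt}), $\liminf\Pi_n\ge\Phi(\delta-c_\alpha)$. Moreover,
\[
\lim\Pi_n=\Phi(\delta-c_\alpha)
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] the null hypothesis is simple;
\item[(b)] $f_\theta(x,y)=\sigma^{-1}f((y-x^\top\beta)/\sigma)$ is a Lebesgue density, $\theta=(\beta,\sigma)$, and the hypothesis is $\mathbf L\beta=l_0$;
\item[(c)] $k=o(n^{3/4})$.
\end{enumerate}
We always have $c_\alpha\ge z_{\alpha/2}$, with equality if $r=1$.
\end{theorem}

\begin{proof}
Since $s_e\le\sqrt n/2$, Theorem \ref{smooth}(ii) applies, and it suffices to study $q_n(\alpha)$. Under $P_{\theta'}$,
\[
T_{\theta'}=\sup_{\theta\in\Theta_1}\{Z(A_e)/s_e-D_e\},\qquad D_e=(V_e-2k)/s_e\ge\delta .
\]
The sets $A_u$ form a VC class, which we adjoin to the sets $A_e$. If $\theta_n'\to\theta_0$, then under $P_{\theta_n'}$ the process $Z(A_u)/\sqrt n$ converges weakly to $\mathbb G$ in the uniform norm on $U$, and $\mathbb G$ has continuous paths. Indeed, the covariances converge as in Lemma \ref{limits}(c), and Lindeberg's theorem applies. Equicontinuity follows from (\ref{ep}), because (\ref{ties}) gives $\rho_n(A_{u_n},A_u)\to0$ when $u_n\to u$.

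Since $\mathbb G_{-u}=-\mathbb G_u$, the variable $\sup_U\mathbb G_u/\varsigma_u$ is the norm of a non-zero centred Gaussian element. The support of such an element is a linear space. Hence the distribution function of its norm is strictly increasing on $(0,\infty)$, and the quantiles converge. The same symmetry gives $c_\alpha\ge z_{\alpha/2}$. If $r=1$, any two elements of $U$ agree up to sign modulo $\T$, so (\ref{same}) gives equality.

\emph{Upper bound on $q_n$.} The supremum over far pairs tends to $-\infty$ in probability, uniformly in $\theta'$. Along any sequence of near pairs $(\theta_n',\theta_n)$, both components tend to $\theta_0$. Let $u$ be a limit point of $n(\theta_n-\theta_n')/(2k)$, so that $\|u\|=1$. For each $t\in\T$, the implicit function theorem gives null points $\theta_n'-(2k/n)(t+o(1))$. Since $V_0(\theta_n)\ge2k-\ell$, we get $\|u+t\|\ge1$. Thus $u\in U$. By Lemma \ref{limits} and (\ref{ep}), along any sequence $\theta_n'$ occurring in near pairs,
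\[
T_{\theta_n'}\le\sup_{u\in U}\frac{Z(A_u)}{\varsigma_u\sqrt n}-\delta+o_P(1).
\]
Therefore $\limsup q_n(\alpha)\le c_\alpha-\delta$.

\emph{Lower bound on $q_n$.} Fix $u\in U$ and $\delta'>\delta$, and put $v_n=2k+\delta'\varsigma_u\sqrt n$. We construct $\theta_n$ such that
\begin{equation}\label{fibre}
V(\theta_0,\theta_n)=v_n+o(\sqrt n),\qquad V_0(\theta_n)=v_n+o(\sqrt n),
\end{equation}
and such that all limit points of $n(\theta_n-\theta_0)/(2k)$ lie in $U\cap(u+\T)$.

In cases (a) and (b), continuity and (\ref{ray}) give a point $\theta_n^*$ on the ray from $\theta_0$ in direction $u$ with $V_0(\theta_n^*)=v_n$. In case (a), take $\theta_n=\theta_n^*$. In case (b), let $(\bar\beta,\bar\sigma)$ be a null point nearest to $\theta_n^*$, and put $a=\sigma_0/\bar\sigma\to1$. The map
\[
(\beta,\sigma)\mapsto(\beta_0+a(\beta-\bar\beta),\,a\sigma)
\]
preserves $V$ and the constraint, and sends $(\bar\beta,\bar\sigma)$ to $\theta_0$. Take $\theta_n$ to be the image of $\theta_n^*$. All relevant points lie within $O(k/n)$ of $\theta_0$, so the boundary of $\Theta$ plays no part.

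In case (c), define $\|\cdot\|_n$ like $\|\cdot\|$ with $\nu_n$ in place of $\nu$. These norms converge to $\|\cdot\|$ uniformly on bounded sets. By (B2), for points within $O(k/n)$ of $\theta_0$,
\[
V(\theta',\theta)=n\|\theta-\theta'\|_n+O(k^2/n),\qquad\text{and}\qquad k^2/n=o(\sqrt n).
\]
Let $u_n$ minimize $\|\cdot\|_n$ on $u+\T$, and take $\theta_n=\theta_0+v_nu_n/(n\|u_n\|_n)$. The null points nearest to $\theta_n$ lie within $O(k^2/n^2)$ of $\theta_0+\T$, so (\ref{fibre}) holds.

In all three cases, Lemma \ref{limits} and (\ref{same}) show that $e_n=(\theta_0,\theta_n)$ satisfies $\rho_n(A_{e_n},A_u)\to0$, $s_{e_n}\sim\varsigma_u\sqrt n$ and $D_{e_n}\to\delta'$. By (C4) for the one-point set $\{\theta_n\}$, every near pair $(\theta',\theta_n)$ also has $s_e\sim\varsigma_u\sqrt n$. Hence $\theta_n\in\Theta_1$ for large $n$. Doing this for finitely many directions $u^1,\dots,u^m$ gives
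\[
T_{\theta_0}\ge\max_{j\le m}\frac{Z(A_{u^j})}{\varsigma_{u^j}\sqrt n}-\delta'+o_P(1).
\]
Let the directions exhaust a countable dense subset of $U$, and let $\delta'\downarrow\delta$. We obtain $\liminf q_n(\alpha)\ge c_\alpha-\delta$.
\end{proof}

For a single local alternative with $\inf_{\theta'}D_e\to\delta$, Theorem \ref{main} gives the larger power $\Phi(\delta-z_\alpha)$. So in cases (a)--(c) no pair of parameters is least favourable, and no test is asymptotically uniformly most powerful.

We now compare $R_n^*$ with the Wald-type tests, allowing them any critical value. Put
\[
b^*=\max_{b\in K}|b|,\qquad\Lambda=b^*/\max_{u\in U}|\Gamma u| .
\]

\begin{theorem}\label{compare}
Assume also (B4), and let $\sqrt n\ll k\ll n$. Then $\Lambda>1$, unless $\varphi(x,\cdot)$ takes at most two values outside a $\mu$-null set for $\xi$-almost every $x$.

Let $w_n$ be any constants with $\limsup\alpha_k(\{W_n>w_n\},\theta_0)<1$. Let $\theta_n=\theta_0+2\lambda ku/n$, where $u\in U$ and $1<\lambda<(1+\Lambda)/2$. With $R_n^*$ built for the alternatives (\ref{alt}),
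\[
\pi_k(\{W_n>w_n\},\theta_n)\to0,\qquad\pi_k(R_n^*,\theta_n)\to1 .
\]
If $r=1$, this holds for all $1<\lambda<\Lambda$.
\end{theorem}

\begin{proof}
By (\ref{inK}), $\Lambda\ge1$. Suppose that $|\Gamma u|=b^*$ for some $u\in U$. The Euclidean ball is strictly convex, so $\varphi(x,y)-\varphi(x,y')$ is almost surely constant under the density used to prove (\ref{inK}). Then $\varphi(x,\cdot)$ is almost everywhere constant on each of the sets $\{\pm u^\top\nabla f_{\theta_0}>0\}$. With (B3), this proves the first assertion.

By Theorem \ref{wald}, $\sup_{\N_k(Y)}\sqrt{W_n}/\kappa_n\to b^*$ in $P_{\theta_0}$-probability. Hence $\liminf\sqrt{w_n}/\kappa_n\ge b^*$. Under $P_{\theta_n}$, the same theorem and (\ref{inK}) give
\[
\inf_{\N_k(Y)}\sqrt{W_n}/\kappa_n\to\min_{b\in K}|2\lambda\Gamma u+b|\le(2\lambda-1)|\Gamma u|<b^* .
\]
If $r=1$, the minimum is $(2\lambda|\Gamma u|-b^*)_+$, which is below $b^*$ for $\lambda<\Lambda$. Finally, $V_0(\theta_n)\sim2\lambda k$ by (\ref{ray}). So $\theta_n$ lies in $\Theta_1$ and belongs to no near pair, and the power of $R_n^*$ tends to one.
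\end{proof}

\section{Application: linear hypotheses in GLMs with fixed design}\label{s4}

Consider normal, logistic and Poisson regression with canonical link and linear predictor $x^\top\beta$, where $x=(1,z^\top)^\top$. In the normal model $\theta=(\beta,\sigma)$ with $\sigma>0$, and otherwise $\theta=\beta$. We test $\mathbf L\beta=l_0$, where $\mathbf L$ has full row rank $r$.

\begin{theorem}\label{glm}
Assume (B1), and suppose that $z$ has a Lebesgue density under $\xi$. In the Poisson model, suppose that no $\beta\in\Theta$ gives a constant integer mean. Then (B2)--(B4) and (C1) hold for every $\tau>0$, so Theorems \ref{wald} and \ref{smooth}--\ref{compare} apply. In the normal and Poisson models, $\Lambda>1$.
\end{theorem}

\begin{proof}
Each derivative of $f_\theta^\tau$ is $f_\theta^\tau$ times a polynomial in $y$ with bounded continuous coefficients. Also $\sup_{\theta,x}f_\theta(x,y)$ decays at least exponentially in $|y|$. This gives (B2) and the bounds in (B4). The rest of (B4) follows from (B3), as noted in Appendix \ref{app}.

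We check (B3). In the normal model, $\log(f_\theta/f_{\theta'})$ and $u^\top\nabla\log f_\theta$ are non-zero polynomials in $(z,y)$. In the logistic model they vanish only where $x^\top(\beta-\beta')=0$ or $x^\top u=0$. In the Poisson model they equal
\[
y\,x^\top(\beta-\beta')-\exp(x^\top\beta)+\exp(x^\top\beta')\qquad\text{and}\qquad x^\top u\,\{y-\exp(x^\top\beta)\}.
\]
For fixed $y$ these are analytic in $z$, so each vanishes either identically or only on a null set. The second vanishes identically only for a constant integer mean. The first does so only if both slope vectors are zero. In that case, by the mean value theorem, $y$ is the constant mean at a point between $\beta$ and $\beta'$. Both possibilities are excluded, since $\Theta$ is convex.

In the normal and logistic models, $A_e$ is the positivity set of a polynomial of degree at most two in $(z,y)$, which gives (C1). In the Poisson model, the sets $A_e$ are traces of one family definable in the real exponential field. This field is o-minimal \citep{Wilkie}, and definable families in an o-minimal structure have finite VC dimension \citep{Lask}.

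In the normal and Poisson models, $\varphi(x,y)$ is a non-zero linear function of $x$ times a scalar. Up to an affine transformation depending on $x$, the scalar is $(y-E_{\theta_0}(Y\mid x))f_{\theta_0}^\tau(x,y)$. This is not essentially two-valued, so $\Lambda>1$ by Theorem \ref{compare}.
\end{proof}

In these three models, then, $R_n^*$ is asymptotically maximin for every linear hypothesis when $\sqrt n\ll k\ll n$, against any set of alternatives with $V_0\ge2k-\ell$. For simple hypotheses this remains true with a fixed fraction of outliers.

\section{Examples and illustrations}\label{s5}

We take the predictor $\beta_1+\beta_2z_i$ with $z_i=(2i-n-1)/n$. This is Design 3 of \citet{BGMP} after rescaling, and $\xi$ is uniform on $[-1,1]$.

\subsection{Testing in a normal linear regression model}

Let $\varepsilon$ be the standardized error. For $u=(a,b,c)$,
\[
\|u\|=\frac1{2\sigma}E\big|(a+bz)\varepsilon+c(\varepsilon^2-1)\big| .
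\]
First test $\beta_2=0$, with $\beta_1$ and $\sigma$ unknown. The norm is even and convex in $(a,c)$. Its minimum over $(a,c)$ is therefore attained at zero, and equals $|b|/(2\sqrt{2\pi}\sigma)$. Thus $A_u=\{\pm z\varepsilon>0\}$ and $\varsigma_u=1/2$, and the optimal power tends to $\Phi(\delta-z_{\alpha/2})$. When $k=o(n^{3/4})$, the separation in (\ref{alt}) reads
\[
\frac{|\beta_2|}\sigma\ge\sqrt{2\pi}\Big(\frac{4k}n+\frac{\delta+o(1)}{\sqrt n}\Big).
\]
The slope component of $\Psi^{-1}\psi_{\theta_0}$ is $3\sigma(1+\tau)^{3/2}z\varepsilon\exp(-\tau\varepsilon^2/2)$. Its largest oscillation in $\varepsilon$ is $6\sigma(1+\tau)^{3/2}(\mathrm e\tau)^{-1/2}$. Hence
\[
\Lambda=\frac{3(1+\tau)^{3/2}}{\sqrt{2\pi\mathrm e\tau}} ,
\]
which is smallest at $\tau=1/2$; see Table \ref{tab}. For every fixed $\tau>0$, a valid Wald-type test needs a slope at least $1.88$ times as large as $R_n^*$ does.

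\begin{table}[h]
\centering
\caption{Ratio of the smallest slopes detected by the Wald-type test and by the optimal test}\label{tab}
\begin{tabular}{c|ccccc}\hline
$\tau$&0.1&0.3&0.5&0.7&1\\\hline
$\Lambda$&2.65&1.96&1.89&1.92&2.05\\\hline
\end{tabular}
\end{table}

Next test both regression coefficients, with $\sigma$ unknown. The norm is even in $c$, so the sets $A_u$ are $\{(a+bz)\varepsilon>0\}$. Thus $\sup_U\mathbb G_u/\varsigma_u$ has the law of $\sup_{0\le t\le1}|2B(t)-B(1)|$, where $B$ is Brownian motion. This is the limit law of the sign statistic of \citet{Daniels}. By the reflection principle, its upper tail at $c$ is $4c\sum_{j\ge0}\Phi'((2j+1)c)$, so $c_{0.05}\approx3.02$. At $\delta=4$ the maximin power tends to about $0.84$, whereas the two-point bound is about $0.99$.

\subsection{Testing the slope in a Poisson model}

Test $\beta_2=0$ on a small parameter set around a null point with non-integer mean. Let $X$ be Poisson with mean $m=\exp(\beta_1)$, and put $w=P(X>m)$. Here $\|(a,b)\|=\frac12E|a+bz|\,E|X-m|$, which is smallest at $a=0$. So $A_u=\{\pm z(y-m)>0\}$ and $\varsigma_u^2=w(1-w)$. For $\sqrt n\ll k\ll n^{3/4}$, the optimal power tends to $\Phi(\delta-z_{\alpha/2})$ at the separation
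\[
|\beta_2|\ge\frac4{E|X-m|}\Big(\frac{2k}n+(\delta+o(1))\sqrt{\frac{w(1-w)}n}\Big).
\]
Along the directions $u\in U$, valid Wald-type tests have worst-case power tending to zero even at a fixed multiple $\lambda>1$ of this separation.

\section{Concluding remarks and the choice of $\tau$}\label{s6}

When $k=o(\sqrt n)$, the Wald-type tests keep their clean level and power under all replacements, so $\tau>0$ may be chosen for efficiency. When $k$ is of order $\sqrt n$, Theorem \ref{wald} gives the limit laws needed to recalibrate them. When $\sqrt n\ll k\ll n$, the choice $\tau=1/2$ gives the smallest detectable slope in the normal example, but no fixed $\tau$ is optimal in the normal or Poisson model. The count test of Theorem \ref{main} is.

Several questions remain open. We have not determined the optimum when $k/\sqrt n$ has a finite positive limit, and we have not treated randomized tests. The conditions on ties exclude regression designs with only finitely many distinct points. Outside cases (a)--(c) of Theorem \ref{closed}, the optimum is $\Phi(-q_n(\alpha))+o(1)$, but we have proved the closed form only as a lower bound. Finally, $R_n^*$ requires $k$ to be specified, and we make no claim about its computational cost.

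\appendix
\section{Assumptions}\label{app}

The sets $\Y$ and $\Theta$ are Borel subsets of Euclidean spaces, $\mu$ is $\sigma$-finite, and the densities are jointly Borel. The suprema $T_{\theta'}$ are assumed measurable. This is automatic when the densities are continuous in $y$, since $T_{\theta'}$ is then lower semicontinuous.

\medskip\noindent\textbf{Conditions for general non-homogeneous models.}
\begin{enumerate}
\item[(C1)] The VC dimension of $\{A_e:e\in\Theta^2\}$ is bounded in $n$.
\item[(C2)] For every $a>0$, $\sup_{e\in\Theta_0\times\Theta_1}M_e(a/\sqrt n)=o(n)$.
\item[(C3)] $\liminf_n\inf_{e\in\Theta_0\times\Theta_1}s_e^2/n>0$.
\item[(C4)] $\bar P_\theta(A_e\triangle A_{e'})\to0$, uniformly over near pairs $e=(\theta',\theta)$ and $e'=(\theta'',\theta)$.
\end{enumerate}

\noindent\textbf{Conditions for smooth models.}
\begin{enumerate}
\item[(B1)] $f_{i,\theta}(y)=f_\theta(x_i,y)$, where the $x_i$ lie in a compact metric space $\mathcal X$ and may depend on $n$. Their empirical distribution converges weakly to a distribution $\xi$ with support $\mathcal X$, and $\mu$ has support $\Y$. The set $\Theta$ is compact and convex with non-empty interior. The function $h$ is twice continuously differentiable, and $H$ has rank $r$.
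\item[(B2)] $f_\theta>0$. The density and its first two $\theta$-derivatives are continuous in $(\theta,x,y)$, and are bounded in norm by a finite $\mu$-integrable function $F(y)$.
\item[(B3)] $\nu\{f_\theta=f_{\theta'}\}=0$ for $\theta\ne\theta'$, and $\nu\{u^\top\nabla f_\theta=0\}=0$ for $u\ne0$.
\item[(B4)] $f_\theta^\tau$ and its first three $\theta$-derivatives are bounded and continuous in $(\theta,x,y)$. The matrices $\Psi$ and $\Omega$ are positive definite, and $\nu\{f_\theta\ne f_{\theta'}\}>0$ for $\theta\ne\theta'$.
\end{enumerate}
The second sentence of (B4) follows from (B3). Indeed, $u^\top\Psi u=\int(u^\top\nabla f_\theta)^2f_\theta^{\tau-1}d\nu>0$. If $u^\top\Omega u=0$, then $f_\theta^{\tau-1}u^\top\nabla f_\theta$ does not depend on $y$. It must then vanish, because $\int\nabla f_\theta\,d\mu=0$.

\end{document}
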